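# False interactions created by pooling spike history in logistic network models

Claude

*Autonomous unpublished manuscript*

**Abstract** Logistic models for spike trains usually summarize the recent activity of each neuron by a count or a few basis functions. We ask which interactions such a model reports when a finite logistic network is fully recorded, but its filters do not have the fitted shape. We assume that each neuron has an unrestricted spike-history term at least as long as the filters. For any nonzero basis that does not span all lags, and almost every choice of coefficients, a neuron with at least one input acquires a limiting interaction from every other neuron in its connected component. L₁-regularized regression tuned by the Bayesian Information Criterion (BIC) eventually reports all of them. For pooled counts and baseline firing probability of order $\varepsilon\to0$, a false interaction at distance $\ell$ from the true inputs is $O(\varepsilon^\ell)$. This order is generically exact when a shortest path avoids the target neuron. With $n\asymp\varepsilon^{-\kappa}$ bins, the pooled method generically recovers the network for $2<\kappa\le4$, while for $4<\kappa\le6$ it also reports every neighbor of a true input. At low rates, two targets of an excitatory hub with decaying filters appear to inhibit each other. With reliable synapses, a false coefficient can exceed those of all true inputs by any factor.

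## 1 Introduction

A central aim in the analysis of multi-electrode recordings is to separate direct interactions from correlations due to chains and common input. Generalized linear models (GLMs) attempt this by conditioning on the past of the whole ensemble (Brillinger 1988; Truccolo et al. 2005). To save parameters, that past is nearly always compressed, either into counts or onto a small basis (Pillow et al. 2008).

The L₁L method of Zhao et al. (2012) uses one count per neuron, taken over the last 3 ms. It selects among these counts by L₁-regularized logistic regression and the BIC. Their simulations contain a puzzle. In a network of isolated pairs, the specificity stayed above 0.999. In a hub-and-spoke network with the strongest interactions, it fell from 0.9934 with 5 s of data to 0.8936 with 100 s. Every neuron was observed, and the authors suggested that strong indirect pathways were responsible. However, their simulated filters varied over the three lags, whereas the fitted filters were flat. Their consistency theorem presupposes a correct model, so it does not address this situation. We therefore ask which graph the pooled method actually estimates.

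Several lines of work are close to this question. In linear time series, temporal aggregation lets the effect of one regressor contaminate the coefficients of others (Sims 1971; Geweke 1978) and can create spurious causality (Breitung and Swanson 2002). Das and Fiete (2020) showed by simulation that model mismatch produces false connections in fully observed, strongly recurrent circuits. Brinkman et al. (2018) expressed the interactions induced by hidden neurons as sums over paths. For point processes, Hansen et al. (2015) bounded the error of the lasso over a dictionary of filters, and Cai et al. (2024) proved selection consistency with a spline basis that grows with the data. We know of no result that gives the location or the order of the false interactions when the basis is fixed.

We obtain four results. First, for every incomplete basis we determine the generic limiting graph. Second, for pooled counts at low firing rates, we relate the size of a false interaction to a graph distance and compute its first-order term. Third, we show how the reported graph grows with the recording length. Fourth, we show that thresholding, which Zhao et al. suggested as a remedy, can remove the true inputs before a false one.

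Section 2 describes the models and gives the first result. Section 3 treats low firing rates, and Section 4 discusses the implications. Proofs are in the Appendix.

## 2 Methods

### 2.1 GLM framework for a fully recorded network

Let $x^u_t\in\{0,1\}$ indicate a spike of neuron $u\in\{1,\dots,C\}$ in bin $t$. Given the past, neurons spike independently with probabilities $\pi^u_t$, where

$$\operatorname{logit}\pi^u_t=\beta_u+\sum_{p=1}^P\beta_{up}x^u_{t-p}+\sum_{i\ne u}\sum_{q=1}^Q\beta_{uiq}x^i_{t-q}.\tag{1}$$

Throughout, $C$, $P$ and $Q$ are fixed, $P\ge Q\ge2$, and the process is stationary. Zhao et al. used $P=60$ and $Q=3$.

A directed graph $G$ specifies which filters may be nonzero: $\beta_{uiq}=0$ unless $i\to u$ is an edge. In that case $i$ is an *input* of $u$. *Almost every* refers to Lebesgue measure on all baselines, spike-history coefficients and filters on edges of $G$. Paths, neighbors and connected components are defined without regard to edge directions.

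### 2.2 Pooled logistic model

Fix a target neuron $c$ and a subspace $V\subset\mathbb R^Q$. The fitted log-odds are

$$\eta_t=\mu+\sum_{p=1}^Ph_px^c_{t-p}+\sum_{j\ne c}\sum_{q=1}^Q\theta_j(q)\,x^j_{t-q},\qquad\theta_j\in V.\tag{2}$$

In the *pooled model*, $V$ consists of the constant vectors. Then $\theta_j$ is a scalar that multiplies the count $K_j=\sum_{q=1}^Qx^j_{t-q}$. Other choices of $V$ give exponential kernels, raised cosines or truncated windows.

Write $\vartheta=(\mu,h,\theta)$. The maximum likelihood estimate converges to the maximizer $\vartheta^*$ of $E[x^c_t\eta_t-\log(1+e^{\eta_t})]$ (cf. White 1982). If all filters into $c$ lie in $V$, then $\vartheta^*$ is the true parameter.

### 2.3 Interactions selected by the BIC

Given $n$ bins with likelihood $L$, let $\hat\vartheta(\gamma)$ minimize $-\log L+\gamma(\|h\|_1+\|\theta\|_1)$, with each $\theta_j$ expressed in a fixed basis of $V$. The L₁L method chooses $\gamma$ to minimize

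$$-2\log L(\hat\vartheta(\gamma))+\log(n)\times\#\{\text{nonzero coefficients}\}.$$

It *reports* neuron $j$ if the resulting $\hat\theta_j$ is nonzero.

**Theorem 1** *Let $\{0\}\ne V\ne\mathbb R^Q$, and let $G$ be any directed graph.*

*(a) If $c$ has no input, or if $j$ lies outside the component of $c$, then $\theta_j^*=0$.*

*(b) If $c$ has an input, then for almost every choice of coefficients, $\theta_j^*\ne0$ for every other neuron $j$ in the component of $c$.*

*(c) If $c$ has an input, then for almost every choice of coefficients, the L₁L method reports all these neurons with probability tending to one as $n\to\infty$. In the pooled model, with probability tending to one, it reports no others.*

Thus false interactions come from the entire component, including neurons that lie only downstream of $c$. The limits $\theta^*$ generically reproduce $G$ if and only if every neuron that has an input receives one from all other members of its component.

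The idea of the proof is as follows. Since $\theta^*_j$ is analytic in the coefficients, it suffices to find one network on $G$ in which it is nonzero. This strategy is familiar from generic faithfulness in graphical models (Meek 1995). We keep a single path from an input of $c$ to $j$, and add its neurons one at a time with weak connections. The residual of the fit is correlated with each new neuron over infinitely many lags. The regression cannot remove this correlation, so it is passed to the next neuron.

## 3 Low firing rates

### 3.1 Setup

We now restrict attention to the pooled model. Put $\beta_u=\alpha_u+\log\varepsilon$, and let $\varepsilon\to0$ with the $\alpha_u$ and all other coefficients fixed.

Let $\ell_j$ be the length of a shortest path from $j$ to an input of $c$. Let $\ell'_j$ be the same length among paths that avoid $c$. Both are zero for inputs and infinite when there is no such path. Define

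$$\bar e_j=\frac1Q\sum_{q=1}^Qe^{\beta_{cjq}}.$$

### 3.2 Results

**Theorem 2** *Each $\theta_j^*$ extends analytically to $\varepsilon=0$. Let $\nu_j\in\{0,1,\dots,\infty\}$ be its order of vanishing there.*

*(a) $\theta_j^*=\log\bar e_j+O(\varepsilon)$.*

*(b) For all coefficients, $\nu_j\ge\ell_j$. For almost every choice of coefficients, $\nu_j\le\ell_j'$.*

*(c) If $j$ is not an input of $c$, then*

$$\theta_j^*=\frac{\varepsilon}{Q}\sum_{i\to c}e^{\alpha_i}\sum_{q=1}^Q\big(e^{\beta_{ciq}}-\bar e_i\big)\left[\sum_{r=1}^{Q-q}(e^{\beta_{ijr}}-1)+\sum_{r=1}^{q-1}(e^{\beta_{jir}}-1)\right]+O(\varepsilon^2).\tag{3}$$

**Excitation and inhibition** Suppose that a single edge joins $j$ to the inputs of $c$, and call that input $i$. Suppose also that this edge and $i\to c$ have filters of constant sign whose magnitudes strictly decrease with the lag. The bracket in Eq. (3) is then monotone and nonconstant in $q$. Chebyshev's sum inequality gives the sign of $\theta_j^*$ for small $\varepsilon$:

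- For a chain $j\to i\to c$, it is the product of the two true signs.
- For common input $j\leftarrow i\to c$, it is the opposite of that product.

Hence two targets of an excitatory hub appear to inhibit each other. The reason is that a spike of $j$ in the window suggests that the hub fired early, so that its effect on $c$ has faded. By continuity, a sufficiently weak excitatory synapse between the two targets also receives a negative coefficient.

**Size of the dataset** False interactions become detectable in the order given by $\nu_j$.

**Theorem 3** *Let $k\ge0$ be an integer, and let $n\asymp\varepsilon^{-\kappa}$ with $2k+2<\kappa\le2k+4$. For almost every choice of coefficients, the pooled L₁L method reports exactly the set $\{j:\nu_j\le k\}$ with probability tending to one as $\varepsilon\to0$. This set contains $\{j:\ell_j'\le k\}$ and is contained in $\{j:\ell_j\le k\}$.*

The two bounds coincide for $k=0$ and $k=1$. For $2<\kappa\le4$ the method finds exactly the true inputs. For $4<\kappa\le6$ it finds the inputs and all their neighbors other than $c$.

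**Thresholding** By Theorem 2, for almost every choice of coefficients a fixed small threshold separates true from false limits once $\varepsilon$ is small enough. This can fail when some synapses transmit reliably.

**Proposition 1** *For every $F>0$ there is a network, with all synapses excitatory and acting at lag one, in which the pooled model gives*

$$\theta_j^*>F\theta_i^*>0$$

*for some non-input $j$ and every input $i$ of $c$.*

## 4 Discussion

Our results offer an explanation for the simulations of Zhao et al. (2012). Isolated pairs satisfy the condition stated after Theorem 1, whereas a hub with unconnected targets does not. In the latter case the false positives have nonzero limits, so longer recordings reveal more of them.

Equation (3) also suggests why strong interactions matter, since its coefficient is quadratic in the exponentiated filters. For filters $(3,2,1)$, $\alpha_i=0$ and $\varepsilon=0.01$, its leading term is $0.68$ for a chain and $-0.79$ for common input. The leading term of the true coefficient is $2.31$. These are only leading terms, and we have not rerun the simulations.

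The pooled fit remains useful for screening. By Theorem 1(c), it generically retains every true input. A second fit on the reported neurons, with a free coefficient at each lag, is then correctly specified.

The analysis has limitations. The network is finite and stationary, with no extrinsic covariates. When every shortest path from $j$ to the inputs passes through $c$, we have only bounded $\nu_j$. Its exact value in that case remains open.

## Appendix

Take $t=0$ as the response bin, and let $\sigma$ be the logistic function. Sequences are indexed by $s\ge1$, and vectors in $\mathbb R^Q$ are extended by zeros. Write $\langle v,x^j\rangle=\sum_sv(s)x^j_{-s}$ and $\hat v(z)=\sum_sv(s)z^s$. Define

$$R=\pi_0^c-\sigma(\eta_0^*),\qquad\omega=\sigma'(\eta_0^*),\qquad\xi_t^u=x_t^u-\pi_t^u.$$

The *profiles* of neuron $u$ are the sequences

$$a_u(s)=E[R\,x^u_{-s}],\qquad b_u(s)=E[R\,\xi^u_{-s}].$$

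The normal equations for $\vartheta^*$ are

$$ER=0,\qquad a_c(s)=0\quad(s\le P),\qquad a_j\perp V\quad(j\ne c).\tag{4}$$

A dot denotes a derivative with respect to a weight $w$ at $w=0$. We use the fact that a nonzero real-analytic function on $\mathbb R^d$ vanishes only on a null set (Mityagin 2020).

**Lemma 1** *(i) Equation (4) has a unique solution, which is analytic in the coefficients. The profiles are analytic with values in $\ell^\infty$.*

*(ii) Theorem 1(a) holds, and deleting the neurons outside the component of $c$ leaves the remaining entries of $\vartheta^*$ unchanged.*

*(iii) For a function $f$ of $P+1$ consecutive bins, $\operatorname{Var}(\sum_{t=1}^nf_t)=O(n\|f\|_\infty E|f|)$, uniformly as $\varepsilon\to0$.*

*Proof* Blocks of $P+1$ bins form a finite Markov chain. From any state, it reaches the silent state in $P+1$ steps with probability bounded below, also as $\varepsilon\to0$. It therefore forgets its initial state geometrically, which gives (iii).

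Every spike pattern has positive probability, so the expected log-likelihood is strictly concave and tends to $-\infty$ at infinity. The stationary law is analytic, and the implicit function theorem gives analyticity of $\vartheta^*$. For nearby complex coefficients, the transition matrix keeps the simple eigenvalue one, and its other eigenvalues stay inside the unit disc. Its powers are locally uniformly bounded, which gives the statement about profiles.

For (ii), fit the component of $c$ alone. Its residual has mean zero and is independent of all other neurons, so extension by zeros solves Eq. (4). If $c$ has no input, the model is correct. ∎

The next two lemmas use neurons with mean $m$ and autocorrelation parameter $\rho$, where either $m=1/2$ and $0\le\rho<1$, or $0<m<1$ and $\rho=0$. Put $\tau=m(1-m)$. A neuron with spike probability $m+\rho(x_{t-r}-m)$ has the form (1), and its conditional variance is the constant $\tau(1-\rho^2)$.

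**Lemma 2** (first connection) *Consider two neurons with*

$$\pi_t^i=m+\rho(x^i_{t-Q}-m),\qquad\operatorname{logit}\pi^c_t=\operatorname{logit}m+wx^i_{t-q}.$$

*Let $d$ be the orthogonal projection of the unit vector $\delta_q\in\mathbb R^Q$ onto $V^\perp$. Then*

$$\dot a_i(s+kQ)=\tau^2\rho^kd(s)\quad(1\le s\le Q,\ k\ge0),\qquad\dot b_i=(1-\rho^2)\dot a_i.$$

*For $s>P$, the coefficient of $w^2$ in $a_c(s)$ is $\tau\dot a_i(s+q)$.*

*Proof* At $w=0$ we have $R=0$, and the $Q$ most recent bins of $i$ and all bins of $c$ are independent. Differentiating Eq. (4) therefore gives $\dot R=\tau\langle d,x^i-m\rangle$. For $s,s'\le Q$, the covariance of $x^i_{-s'}$ with $x^i_{-s-kQ}$ is $\tau\rho^k1\{s=s'\}$. Its covariance with $\xi^i_{-s-kQ}$ is $1-\rho^2$ times this. The first two formulas follow.

For $s>P$, write $a_c(s)=E[R(x^c_{-s}-m)]$. At $w=0$, the second-order term of $R$ is independent of $x^c_{-s}$, so it contributes nothing at order $w^2$. The first-order term gives the stated coefficient, because $E[x^c_{-s}-m\mid x^i]=w\tau x^i_{-s-q}+O(w^2)$. ∎

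Define the operators

$$(\Gamma v)(s)=\sum_{s'\ge1}\rho^{|s-s'|}v(s'),\qquad(\Psi v)(s)=\sum_{s'=1}^s\rho^{s-s'}v(s').$$

**Lemma 3** (adding a neuron) *Take any network containing $c$ and $u$, with profiles $a_u,b_u$. Add a neuron $j$ with spike probability $m+\rho(x^j_{t-1}-m)$. Join it to $u$ by one coefficient $w$ at lag $r\le Q$.*

- *If the edge is $u\to j$, put $D=0$ and $g(s)=(1-\rho^2)\sum_{k\ge0}\rho^ka_u(s+r+k)$.*
- *If the edge is $j\to u$, with $u\ne c$, put $D(s)=b_u(s-r)1\{s>r\}$ and $g=\Gamma D$.*

*Let $v$ be the unique element of $V$ with $g-\Gamma v\perp V$. Then*

$$E[\omega]\,\dot\theta_j^*=v,\qquad\dot a_j=\tau(g-\Gamma v),\qquad\dot b_j=\tau(1-\rho^2)\Psi(D-v).\tag{5}$$

*In particular, $v\ne0$ if and only if $g$ is not orthogonal to $V$.*

*Proof* Let $R_0$ be the residual of the original network. At $w=0$, neuron $j$ is independent of that network. The formula for $\pi_0^c$ does not involve $w$, so $\dot R=-\omega\dot\eta_0^*$. Here $\dot\eta_0^*$ is $\langle\dot\theta_j^*,x^j\rangle$ plus a function of the original neurons. With $v=E[\omega]\dot\theta_j^*$, independence gives

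$$E[\dot R\,(x^j_{-s}-m)]=-\tau(\Gamma v)(s),\qquad E[\dot R\,\xi^j_{-s}]=-\tau(1-\rho^2)(\Psi v)(s).$$

It remains to add the derivatives of $E[R_0(x^j_{-s}-m)]$ and $E[R_0\xi^j_{-s}]$.

If $u\to j$, the original process is unchanged. Linearizing the transition probabilities of $j$ gives

$$E[x^j_{-s}-m\mid\text{original process}]=w\tau(1-\rho^2)\sum_{k\ge0}\rho^kx^u_{-s-r-k}+O(w^2),$$

while $\xi^j_{-s}$ has conditional mean zero. The two derivatives are $\tau g(s)$ and $0$.

If $j\to u$, condition on the whole train of $j$. The log-odds of $u$ in bin $-s$ are shifted by $wx^j_{-s-r}$, and the score of this shift is $\xi^u_{-s}$. By geometric forgetting,

$$E[R_0\mid x^j]=w\langle D,x^j\rangle+O(w^2).$$

The two derivatives are $\tau(\Gamma D)(s)$ and $\tau(1-\rho^2)(\Psi D)(s)$.

Finally, Eq. (4) requires $\dot a_j\perp V$. This determines $v$, because $\Gamma$ is positive definite on $V$. ∎

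The right sides of Eq. (5) are bounded linear functions of $(a_u,b_u)\in\ell^\infty\times\ell^\infty$. Hence the same formulas hold for each Taylor coefficient in the weights of the original network.

The last lemma is a variant of standard lasso arguments (Knight and Fu 2000; Zhao and Yu 2006). Let $N_0\ge N$, with $N/\log n\to\infty$. Define local coordinates $\zeta$ by multiplying the intercept of $\vartheta-\vartheta^*$ by $\sqrt{N_0}$ and its other entries by $\sqrt N$. Put $\Lambda(\zeta)=\log L(\vartheta)-\log L(\vartheta^*)$.

**Lemma 4** (selection) *Suppose that $\nabla\Lambda(0)=O_p(1)$, and that $-\nabla^2\Lambda(0)$ converges in probability to a positive definite matrix $I$. Suppose the penalized coordinates split into $S$ and $T$, where*

$$N(\vartheta_l^*)^2/\log n\to\infty\quad(l\in S),\qquad N(\vartheta_l^*)^2=O(1)\quad(l\in T).$$

*With probability tending to one, the selected support contains $S$. If $I$ has no nonzero entry linking $T$ to $S$ or to the intercept, the support equals $S$ with probability tending to one.*

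*Proof* The covariates are bounded, so $-\nabla^2\Lambda=I+o_p(1)$ uniformly on balls of radius $o(\sqrt N)$. By concavity, $\max\Lambda=O_p(1)$.

Take $\gamma=\lambda\sqrt N$ with $\lambda=(\log n)^{1/4}$. The penalty differs from its value at $\zeta=0$ by at most $\lambda\|\zeta\|_1$. Therefore $\hat\zeta=O_p(\lambda)$ and $\Lambda(\hat\zeta)=o_p(\log n)$.

Every vector with a zero in $S$ has $\|\zeta\|^2/\log n\to\infty$. By concavity, $\Lambda/\log n\to-\infty$ in probability, uniformly over such vectors. They cannot minimize the BIC.

Under the additional assumption, put $y=\sqrt N\hat\vartheta_T(\gamma)=\hat\zeta_T+O(1)$. The optimality conditions give $I_{TT}y+\lambda e=o_p(\lambda)$, where $e$ is a subgradient of $\|y\|_1$. Multiplying by $y$ gives $\lambda\|y\|_1\le o_p(\lambda)\|y\|_1$, so $y=0$ with probability tending to one. Any fit whose support strictly contains $S$ then has a BIC larger by at least $(1-o_p(1))\log n$. ∎

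**Proof of Theorem 1** Part (a) is in Lemma 1. For (b), it suffices to show that $\theta^*_j$ is not identically zero. If $j$ is an input, give it a nonzero filter in $V$ and set all other filters to zero.

Otherwise, take a shortest path from the set of inputs to $j$, and call its first neuron $i$. The path contains no other input. Either it avoids $c$, or it begins $i\to c\to u$. Keep only $i\to c$ and one directed edge for each step of the path. By Lemma 1, neurons other than $c$ and those on the path can be deleted.

Fix $v_0\in V\setminus\{0\}$. Choose $\rho_*<1$ so that $\hat v_0$ has no complex zero with $0<|z|<\rho_*$. Let $\mathcal E$ be the set of sequences that, for large $s$, equal a finite sum $\sum_zA_zz^s$ over distinct $z$ with $0<|z|<\rho_*$. Such a sequence *has a tail* if some $A_z\ne0$. Let $(a,b)$ denote the Taylor coefficient of the profiles that we follow along the path. We maintain the property

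$$a\in\mathcal E\text{ has a tail},\qquad b\in\mathcal E\setminus\{0\}.\tag{6}$$

Start with Lemma 2, taking $m=1/2$, $0<\rho<\rho_*^Q$, and $q$ such that $\delta_q\notin V$. Then $d\ne0$. The sequences $\dot a_i$ and $\dot b_i$ are nonzero combinations of the $z^s$ with $z^Q=\rho$, so (6) holds. If the path passes through $c$, we follow the coefficient of $w^2$ in $a_c$, which also has a tail. The next edge then points out of $c$, so $b_c$ is not needed.

Add each further neuron by Lemma 3, with $m=1/2$ and $r=Q$. Choose a new $\rho>0$ smaller than every $|z|$ used so far. We claim that, if $\rho$ is small enough, then $v\ne0$ and (6) is preserved. The operations in Eq. (5) send each $z^s$ to a multiple of itself, up to finitely many terms and a multiple of $\rho^s$. They therefore preserve $\mathcal E$.

*Edge directed toward the new neuron.* We have

$$\sum_sv_0(s)g(s)=(1-\rho^2)\sum_{k\ge0}\rho^k\sum_sv_0(s)a(s+Q+k).$$

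For large $k$, the inner sum is $\sum_zA_z\hat v_0(z)z^{Q+k}$, which is not eventually zero. The power series in $\rho$ is thus nonzero for small $\rho>0$. Hence $v\ne0$. Since $\Psi$ is injective, the new $b$ is nonzero. Each $A_z$ in $a$ is multiplied by $\tau(1-\rho^2)z^Q/(1-\rho z)\ne0$, so the tail survives.

*Edge directed away from the new neuron.* Now $D$ is nonzero and supported on $s>Q$. Thus

$$\sum_sv_0(s)g(s)=\hat v_0(1/\rho)\hat D(\rho),$$

which is nonzero for small $\rho>0$. Hence $v\ne0$. Also $D-v\ne0$, so the new $b$ is nonzero.

If $D$ has a tail, $\Gamma$ multiplies each of its amplitudes by

$$\frac{1-\rho^2}{(1-\rho z)(1-\rho/z)}\ne0,$$

so the new $a$ has a tail. If $D$ has finite support, then for large $s$,

$$\Gamma(D-v)(s)=\rho^s\big[\hat D(1/\rho)-\hat v(1/\rho)\big].$$

As $\rho\to0$, we have $v=O(\rho)$, so $\hat v(1/\rho)=O(\rho^{1-Q})$. Meanwhile $|\hat D(1/\rho)|$ is at least a constant times $\rho^{-Q-1}$. The bracket is nonzero, which proves the claim.

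At the last step, $v\ne0$ is a Taylor coefficient of $E[\omega]\dot\theta^*_j$. This proves (b).

For (c), apply Lemma 4 with $N_0=N=n$ and $S$ the support of $(h^*,\theta^*)$. Its hypotheses on $\Lambda$ follow from Lemma 1(iii). Almost every choice of coefficients also has all $h_p^*\ne0$, since $h^*_p=\beta_{cp}$ when the filters vanish. In the pooled model, $T$ therefore consists of the neurons outside the component. Centering their counts only reparametrizes the intercept. Independence then makes the required entries of $I$ zero. ∎

**Proof of Theorem 2** Treat the $\varepsilon_u=e^{\beta_u}$ as separate variables, and put $\mu'=\mu-\beta_c$. The function $H=(\pi_0^c-\sigma(\eta_0))/\varepsilon_c$ is analytic at $\varepsilon_c=0$. The stationary law is analytic at the origin, where the chain is absorbed in the silent state. The probability of any history containing a spike of $u$ is divisible by $\varepsilon_u$. Thus the normal equations can be written in the analytic form

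$$EH=0,\qquad E[Hx^c_{-p}]/\varepsilon_c=0,\qquad E[HK_j]/\varepsilon_j=0.\tag{7}$$

At the origin, only histories with at most one spike contribute, and these equations become

$$e^{\mu'}=1,\qquad e^{\mu'+h_p}=e^{\beta_{cp}},\qquad e^{\mu'+\theta_j}=\bar e_j.$$

The Jacobian is triangular and invertible. The implicit function theorem gives a solution that is jointly analytic in the $\varepsilon_u$ and the other coefficients. This proves analyticity and (a).

*Lower bound on $\nu_j$.* Let $j$ be a non-input. Let $U\ni j$ be a set of neurons that contains no path from $j$ to an input of $c$. Take $\varepsilon_u>0$ on $U$ and $\varepsilon_u=0$ elsewhere. The equations for the intercept and the neurons in $U$ then form a closed system, with a locally unique solution.

Let $A$ be the component of $j$ within $U$. If $c\in A$, then all inputs of $c$ are silent and the model is correct. If $c\notin A$, the trains in $A$ are independent of all others and do not enter $\pi^c_0$. Solving without $A$ and extending by zeros then solves the system. In both cases $\theta_j^*=0$.

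Consequently, no monomial of $\theta^*_j$ involves only variables from $U$. Every monomial contains the variables of a path from $j$ to an input, except possibly $\varepsilon_j$. Its degree is at least $\ell_j$.

*Upper bound on $\nu_j$.* For inputs, the bound follows from (a). Otherwise, keep only a path of length $\ell=\ell_j'<\infty$ that avoids $c$, together with its edge into $c$. Apply Lemmas 2 and 3 with $\rho=0$, $q=r=1$ and $m=\varepsilon/(1+\varepsilon)$. Let $\mathbf 1$ be the indicator of $\{1,\dots,Q\}$.

After removing powers of $\tau$, the initial profiles are $a=b=\delta_1-y_0\mathbf 1$, with $y_0=1/Q$. At step $k+1$, the sequence $g$ is a shift by one of $a$ or $b$. Then $v=y_{k+1}\mathbf 1$, where $y_{k+1}=Q^{-1}\sum_{s\le Q}g(s)$. The new $a$ is $g-v$, and the new $b$ is $g-v$ or $-v$.

We claim that, at step $k$, both profiles equal $-y_k\mathbf 1$ plus a sequence with entries in $Q^{-k}\mathbb Z$, and that $Q^{k+1}y_k$ is an integer with

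$$Q^{k+1}y_k\equiv1\pmod Q.$$

This holds at $k=0$. Either shift of $\mathbf 1$ has sum $Q-1$ over the window. Hence

$$Q^{k+2}y_{k+1}\in-(Q-1)Q^{k+1}y_k+Q\mathbb Z,$$

and $g$ has entries in $Q^{-k-1}\mathbb Z$. The claim follows by induction. In particular, $y_\ell\ne0$ for every orientation of the path.

The coefficient of the product of the earlier weights in $E[\omega]\dot\theta_j^*$ is $\tau^{\ell+1}y_\ell$, which has exact order $\varepsilon^{\ell+1}$. Since $E[\omega]$ is divisible by $\varepsilon$, the coefficients of $\varepsilon^0,\dots,\varepsilon^\ell$ in $\theta_j^*$ cannot all vanish identically. They are analytic in the network coefficients, which proves (b).

*First-order term.* All fitted coefficients are within $O(\varepsilon)$ of their limits. In $EH=0$, the order-$\varepsilon$ contributions of single spikes cancel, because $\sum_q(e^{\beta_{ciq}}-\bar e_i)=0$. Thus $\mu'=O(\varepsilon^2)$.

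Now expand $E[HK_j]=0$. Histories with a single spike of $j$ contribute $-Q\varepsilon_j\theta_j^*+O(\varepsilon^3)$. Consider next a history with a spike of $j$ at lag $s\le Q$ and a spike of an input $i$ at lag $q\le Q$. It has $H=e^{\beta_{ciq}}-\bar e_i+O(\varepsilon)$ and probability $\varepsilon_i\varepsilon_jW_i(q,s)+O(\varepsilon^3)$, where

$$W_i(q,s)=\begin{cases}e^{\beta_{ij,s-q}},&s>q,\\1,&s=q,\\e^{\beta_{ji,q-s}},&s<q.\end{cases}$$

All other histories contribute $O(\varepsilon^3)$. Therefore

$$Q\theta_j^*=\sum_{i\to c}\varepsilon_i\sum_{q,s}(e^{\beta_{ciq}}-\bar e_i)W_i(q,s)+O(\varepsilon^2).$$

Replacing $W_i$ by $W_i-1$ does not change the sum and gives Eq. (3). ∎

**Proof of Theorem 3** Apply Lemma 4 with $N_0=n\varepsilon$ and $N=n\varepsilon^2$. The summands of the score are bounded and have mean zero. Their mean absolute values are $O(\varepsilon)$ for the intercept and $O(\varepsilon^2)$ for the other coordinates. Lemma 1(iii) gives $\nabla\Lambda(0)=O_p(1)$.

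For distinct nonconstant covariates $X$ and $X'$,

$$E[\omega]\asymp\varepsilon,\qquad E[\omega X^2]\asymp\varepsilon^2,\qquad E[\omega X]=O(\varepsilon^2),\qquad E[\omega XX']=O(\varepsilon^3).$$

The first two have positive limits after rescaling. By Lemma 1(iii), the scaled Hessian concentrates around its mean. Hence $I$ is diagonal and positive definite.

For almost every choice of coefficients, all $h_p^*$ have nonzero limits. If $\nu_j<\infty$, then $N(\theta_j^*)^2\asymp\varepsilon^{2+2\nu_j-\kappa}$. This grows as a positive power of $n$ when $\nu_j\le k$, and is bounded otherwise. If $\nu_j=\infty$, then $\theta_j^*=0$. Lemma 4 identifies the reported set, and Theorem 2(b) gives the two inclusions. ∎

**Proof of Proposition 1** Let $j$ spike independently with odds $\varepsilon$. Take an integer $M>F$, and let $M$ relay neurons have log-odds $-J+2Jx^j_{t-1}$. Let $c$ have baseline odds $\varepsilon$ and receive each relay with coefficient $\beta>0$ at lag one.

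By symmetry and uniqueness, all relays have the same coefficient $\theta_i^*$. We may therefore replace their counts by a single sum. As $J\to\infty$, the relays become exact delayed copies of $j$. The reduced regression remains nondegenerate, so its maximizer converges.

In this limit, a single spike of $j$ at lag $s$ gives

$$(K_j,K_i)=\begin{cases}(1,0),&s=1,\\(1,1),&2\le s\le Q,\\(0,1),&s=Q+1.\end{cases}$$

It multiplies the true odds by $e^{M\beta}$ if $s=2$, and by one otherwise.

Put $A=e^{M\theta_i^*}$ and $B=e^{\theta_j^*}$, and let $\varepsilon\to0$. The normalized equations, formed as in Eq. (7), tend to $\mu'=0$, $h=0$ and

$$B+(Q-1)AB=e^{M\beta}+Q-1=A+(Q-1)AB.$$

Their Jacobian is invertible, and their solution has $A=B>1$. Hence $\theta_j^*/\theta_i^*\to M$, with both limits positive. Choose $\varepsilon$ small and then $J$ large. ∎
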